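# Auditing Coalition Structure Search: The Complexity of Computing the Worst Case Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

When coalition values are nonnegative, a partial search can guarantee a coalition structure whose value is within a known factor of the best. Such guarantees have been derived by hand for carefully designed searches. But given an arbitrary list of $n$ searched structures, how hard is it to tell what the list guarantees?

We show that the guarantee can be approximated within a factor $\varepsilon\log\log n$ in polynomial time, for every fixed $\varepsilon>0$ and large $n$. Under the Exponential Time Hypothesis (ETH), no polynomial time algorithm achieves a factor $o(\log\log n)$.

More time gives a better estimate. If $m$ is the total number of coalition structures, a factor $r$ can be reached in time $m^{(1+o(1))/r}\,\mathrm{poly}(n)$. Under ETH, this exponent is optimal up to a constant factor for every nondecreasing, efficiently computable integer $r=o(\log\log m)$. Under the Strong ETH, computing the guarantee exactly is essentially as slow as enumerating all $m$ structures. The lower bounds hold for searches of almost the minimum possible size, and also when the total value of every searched structure is given.

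## Introduction

Agents who need to divide themselves into coalitions can rarely evaluate every way of doing so. Sandholm, Larson, Andersson, Shehory and Tohmé (1998) showed that a well chosen partial search still carries a guarantee. With $a$ agents and nonnegative coalition values, the best structure with at most two coalitions is within a factor $a$ of optimal. They also determined how this factor falls as further levels of the coalition structure graph are searched. They remarked that the analysis is delicate, because the worst case changes with the search.

The search that actually takes place need not be so regular. It may be proposed by an interested party, interrupted midway, or assembled from the work of several agents who each followed a different heuristic. The participants then hold a list of structures, and would like to know what it proves.

This paper studies that task for explicitly listed searches. We give an algorithm that trades time for accuracy, and show that under ETH the tradeoff is optimal up to a constant in the exponent. In particular, the best approximation factor achievable in polynomial time has order $\log\log n$, assuming ETH.

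## The auditing setting

A search can be audited at two moments:

1. *Before it is run.* The auditor has the list of structures, and asks for the best bound that holds in every game.
2. *After it is run.* The auditor also has the total value of each listed structure, and asks for the best bound that holds in every game consistent with these totals.

Our three theorems apply to both.

## Our model of auditing

Let $A$ be a set of $a$ agents. A *game* gives each coalition, that is, each nonempty $S\subseteq A$, a value $v_S\ge0$. A *coalition structure* $CS$, also called a *node*, is a partition of $A$. Its value is $V(CS)=\sum_{S\in CS}v_S$, and $CS^*$ denotes a structure of maximum value. The number $m$ of structures satisfies $m\le a^a$ and $\log m=(1-o(1))a\log a$. Logarithms are base 2. The *bottom two levels* consist of the $2^{a-1}$ structures with at most two coalitions.

A *search* is a set $N$ of $n$ nodes, given as a list. Its *bound* $k(N)$ is the least $k$ such that
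$$V(CS^*)\le k\max_{CS\in N}V(CS)\quad\text{in every game.}$$
As Sandholm et al. observed, $k(N)$ is finite exactly when every coalition occurs in some node of $N$. This is easy to check, and we assume it throughout. The coalitions that contain a fixed agent then lie in different nodes, so $n\ge2^{a-1}$.

A *record* $y$ lists the values $V(CS)$, $CS\in N$, of some game. We take them to be rational, and scaled so that the largest is 1. (If all are zero, the game is zero.) Let $k(N,y)$ be the largest $V(CS^*)$ among games with record $y$. We write $\mathbf 1$ for the record in which every value is 1. It arises, for example, from $v_S=|S|/a$.

Both bounds have the same form. A *packing* is a set of disjoint coalitions, and its *size* is the number of agents in it. Let $\Gamma$ be the polytope of games that satisfy $V(CS)\le1$ for all $CS\in N$. If a record is given, use the conditions $V(CS)=y(CS)$ instead. For a packing $F$, put
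$$f(F)=\max_{v\in\Gamma}\sum_{S\in F}v_S .$$
This is a linear program with fewer than $2n$ variables. The bound is the maximum of $f(CS)$ over all $m$ structures. In particular, $k(N,y)\le k(N)$.

We will use two elementary facts.

- **Grouping.** If the coalitions of every structure can be divided into at most $t$ groups, each contained in a node of $N$, then $k(N)\le t$. Indeed, each group is worth at most 1 in any game of $\Gamma$.
- **Cutting.** A packing of size $u$ whose coalitions have at most $z$ agents each can be cut into at most $2u/z+1$ packings of size at most $z$. Start from single coalitions and merge parts while possible. At the end, all parts but at most one have size above $z/2$.

An algorithm *approximates* a bound $k$ *within* $r$ if it returns $\kappa$ with $\kappa\le k\le r\kappa$. Algorithms are deterministic.

| Symbol | Meaning |
|---|---|
| $a$ | Number of agents |
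| $m$ | Number of coalition structures |
| $N$, $n$ | The search and its number of nodes |
| $k(N)$ | Bound before values are seen |
| $k(N,y)$ | Bound given the record $y$ |
| $r$ | Factor within which a bound is approximated |
| $w$ | $\lfloor a^{0.9}\rfloor$ |

*Table 1: Main notation.*

Our lower bounds use two standard hypotheses (Impagliazzo & Paturi 2001; Impagliazzo, Paturi & Zane 2001).

- **ETH**, in its equivalent sparse form: there is $s>0$ such that 3-SAT with $\nu$ clauses cannot be decided in time $O(2^{s\nu})$.
- **Strong ETH**: for every $\varepsilon>0$ there is $h$ such that $h$-SAT with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

### Attention so far

Earlier work designs searches that attain a desired bound (Sandholm et al. 1998; 1999; Dang & Jennings 2004; Rahwan, Michalak & Jennings 2011). The grouping argument comes from that line of work. We know of no earlier result on the complexity of finding the bound of a given search.

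## Estimating the bound

The following algorithm looks for a piece of the worst case instead of the whole. It takes a rational parameter $r\ge1$.

---

**Algorithm 1. SEARCH-AUDIT**

1. List every packing that consists of one arbitrary coalition and further coalitions, possibly none, with at most $a/r$ agents in total.
2. Compute $f(F)$ for each listed packing $F$.
3. Return the largest value found, $\kappa$.

---

**Theorem 1.** *Algorithm 1 approximates $k(N)$, or $k(N,y)$, within $r$. Its running time is $a^{a/r}=m^{(1+o(1))/r}$ times a polynomial in the input length.*

**Proof.** Let $k$ be the bound in question. Every packing extends to a structure, and values are nonnegative, so $\kappa\le k$.

Take $v\in\Gamma$ and $CS$ with $V(CS)=k$. Lay the coalitions of $CS$ end to end on a circle of length $a$, giving $S$ an arc of length $|S|$. Choose a uniformly random half-open window of length $a/r$, and let $F$ consist of the coalitions whose arcs start in the window. Each coalition is chosen with probability $1/r$, so some choice of $F$ has value at least $k/r$. All arcs of $F$ except the last lie inside the window. Thus $F$ is listed, and $\kappa\ge k/r$.

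There are at most $2^a$ choices for the arbitrary coalition, $2^a$ for the union of the others, and $a^{a/r}$ for the partition of that union. Finally, $4^a\le4n^2$. $\square$

### Positive interpretation

Recall that $a\le1+\log n$. With $r=1$, the number of linear programs is therefore $n^{O(\log\log n)}$, and the answer is exact. With $r=\max\{1,\lfloor\varepsilon\log\log n\rfloor\}$, where $0<\varepsilon\le1$, the number is $n^{O(1/\varepsilon)}$. So a polynomial time auditor can come within any fixed multiple of $\log\log n$, once $n$ is large.

## Searches with a hidden worst case

This section gives the construction behind both of our lower bounds. From now on, $a$ is sufficiently large and $w=\lfloor a^{0.9}\rfloor$. A packing is *small* if it is nonempty and has size at most $w$. A small packing can be written with $2w$ symbols, each an agent or a separator. So there are at most $(a+1)^{2w}=2^{o(a)}$ of them.

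Call a search *almost minimal* if it consists of the bottom two levels and at most $(a+1)^{2w}$ further nodes. Such a search has $n=(1+o(1))2^{a-1}\le2^a$.

**Lemma 1.** *Given a family $\mathcal F$ of small packings, one can construct in time $2^{O(a)}$ an almost minimal search $N$ with these properties:*

1. *Every $F\in\mathcal F$ is contained in a node of $N$.*
2. *Let $P$ be a packing whose coalitions have at most $w$ agents each, and let $j\ge1$. If $|P\cap F|\le j$ for all $F\in\mathcal F$, then $k(N,\mathbf 1)\ge|P|/j$.*

Here $|P|$ and $|P\cap F|$ count coalitions.

**Proof.** Let $t=\lfloor a/3\rfloor$. For each $F\in\mathcal F$, choose a coalition $R_F$ of $t$ agents not used by $F$. These coalitions can be chosen distinct, greedily, because $\binom{a-w}{t}\ge2^t>|\mathcal F|$. Let $R'_F$ consist of the agents left over. Add the nodes $F\cup\{R_F,R'_F\}$ to the bottom two levels. This gives the first property.

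For the second, define a game. For $|S|<a/2$, let
$$
v_S=\begin{cases}
1/j&\text{if }S\in P,\\
1-|P\cap F|/j&\text{if }S=R_F,\\
1&\text{if }|S|>t,\\
0&\text{otherwise.}
\end{cases}
$$
Let $v_S=1/2$ if $|S|=a/2$. Let $v_S=1-v_{A\setminus S}$ if $a/2<|S|<a$, and let $v_A=1$.

All values lie in $[0,1]$, and every node of the bottom two levels has value 1. The complement of $R'_F$ has more than $t$ and at most $t+w<a/2$ agents, so $v_{R'_F}=0$. Hence every added node also has value 1. Any structure that extends $P$ has value at least $|P|/j$. $\square$

## Computing the bound exactly

The obvious exact method solves one linear program for each of the $m$ structures. We show that this is essentially the best possible.

**Theorem 2.** *Assume the Strong ETH. For no $\varepsilon>0$ can $k(N)$ be computed in time $m^{1-\varepsilon}\,\mathrm{poly}(n)$, even for almost minimal searches. The same holds for $k(N,\mathbf 1)$.*

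**Proof.** Suppose there is such an algorithm, with $\varepsilon<1$, and let $d=\lceil2/\varepsilon\rceil$. Fix $h\ge3$, and take an $h$-SAT formula with $\nu$ variables, where $\nu$ is large.

Write $\lambda=\lfloor\log b-2\log\log b\rfloor$, and let $b\ge16$ be the least integer with $b\equiv1\pmod{h-1}$ and $db\lambda\ge\nu$. Put $a=(d+1)b$ and $K=(b-1)/(h-1)$. Then
$$a\log a=(1+1/d+o(1))\,\nu,\qquad a=o(\nu).$$
After adding unused variables, arrange the variables in $b$ rows. Each row has $d$ digits, and each digit has $\lambda$ bits.

The agents are $b$ *anchors*, one per row, and $d$ *pools* of $b$ agents. A *marking* gives each pool agent a $\lambda$-bit string. Up to renaming within pools, there are at most $(b+1)^{d2^\lambda}=2^{o(a)}$ markings. We try them all.

A *coding coalition* consists of one anchor and one agent from each pool. Through the marking, it assigns values to the variables in the anchor's row. Let $\mathcal F$ contain each small packing whose coding coalitions either number at most $h-1$, or number exactly $h$ and together falsify a clause. Let $N$ be the search from Lemma 1.

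*Suppose the formula is satisfiable.* Under some marking, a structure $P$ of $b$ coding coalitions spells a satisfying assignment. It shares at most $h-1$ coalitions with each member of $\mathcal F$. For this marking,
$$k(N)\ge k(N,\mathbf 1)\ge b/(h-1)>K.$$

*Suppose the formula is unsatisfiable.* Fix any marking and any $CS$. We divide $CS$ into at most $K$ groups, each contained in a node of $N$.

Case 1: $CS$ has $b$ coding coalitions. These use all the agents, and their assignment falsifies a clause. So some $h$ of them form a member of $\mathcal F$. The other $(h-1)(K-1)$ form $K-1$ members of $\mathcal F$.

Case 2: $CS$ has at most $b-1$ coding coalitions. Let $g\le2a/w$ be the number of its coalitions with more than $w/2$ agents, and make each a group by itself. The number of coding coalitions is at most $(h-1)(K-g)$. For $g=0$ this is the case assumption. For $g\ge1$, the number is at most
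$$\frac{a-gw/2}{d+1}\le b-gh\le(h-1)(K-g).$$
Distribute the coding coalitions among $K-g$ further groups, at most $h-1$ to each. Cut the remaining coalitions into at most $4a/w+1\le K-g$ packings of size at most $w/2$, and add these to different ones of those groups. Each of the $K-g$ groups is now empty or belongs to $\mathcal F$.

So $k(N,\mathbf 1)\le k(N)\le K$ for every marking.

We can therefore decide satisfiability in time
$$2^{O(a)}m^{1-\varepsilon}\le2^{((1-\varepsilon)(1+\varepsilon/2)+o(1))\nu}=O\big(2^{(1-\varepsilon/2)\nu}\big).$$
This holds for every fixed $h$, contrary to the Strong ETH. $\square$

## Limits of approximation

The previous reduction leaves only a tiny gap between its two cases. To match Theorem 1, we must open a gap of $r$ while fitting a formula with $\Omega((a\log a)/r)$ clauses into $a$ agents. So the encoding may lose a factor $O(r)$ in size, and no more.

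A *labelling problem* consists of a set of *sites*, a set of admissible *labels* for each site, and a symmetric *conflict* relation between labels of different sites. A *labelling* gives admissible labels to some or all of the sites.

We proceed in three steps. Lemma 2 turns unsatisfiability into many conflicts, at a constant factor in size. Lemma 3 arranges that every labelling splits into few classes, none with a large conflict-free subset. Lemma 4 represents labels by coalitions.

**Lemma 2.** *Let $\gamma=1/720$. There is a constant $c_1$ such that a 3-SAT formula with $\nu$ clauses can be turned, in time $2^{O(\nu^{2/3})}$, into a labelling problem with $B$ sites and labels of $\beta$ bits, where*
$$\nu^{1/3}\le B\le c_1\nu^{1/3},\qquad\beta\le c_1\nu^{2/3},$$
*and where the following hold.*

1. *If the formula is satisfiable, all sites can be labelled without conflict.*
2. *Otherwise, every labelling of at least $(1-\gamma)B$ sites has at least $\gamma B^2$ conflicting pairs.*

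**Proof.** Let $\mathbb F$ be the field with $64^2$ elements. Let $\ell$ be the least multiple of 3 with $\ell^3\ge3\nu$, and let $H=\{1,\dots,\ell\}$. By repeating literals and clauses, we may assume that there are $\ell^3/3$ clauses with three literals each. Index the literal occurrences by the cells of $H^3$.

*Equations.* Let $\pi_1$ cyclically permute the occurrences of each variable. Let $\pi_2$ cyclically permute the occurrences in each clause, and let $\pi_3=\pi_2^2$. Let $\tau(z)\in\{0,1\}$ be the value of the variable that makes occurrence $z$ true. The formula is satisfiable exactly when some $x:H^3\to\mathbb F$ satisfies, for all $z$,
$$x(z)=x(\pi_1z),\qquad\prod_{z'\in\{z,\pi_2z,\pi_3z\}}\big(x(z')-\tau(z')\big)=0.\tag{1}$$
Variables that receive a value outside $\{0,1\}$ can be set arbitrarily.

Every permutation $\pi$ of $H^3$ is a product of three permutations, each preserving some coordinate. To see this, form a bipartite multigraph on two copies of $H$, with an edge from $z_1$ to $(\pi z)_1$ for each cell $z$. It is $\ell^2$-regular, so by König's theorem it has a proper edge colouring $\chi$ with colours in $H^2$. The three steps are
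$$z\mapsto(z_1,\chi(z))\mapsto((\pi z)_1,\chi(z))\mapsto\pi z.$$

For each of $\pi_1,\pi_2,\pi_3$, take such a factorization $\sigma_1\sigma_2\sigma_3$. Introduce three new arrays, with the equations
$$x'(z)=x(\sigma_1z),\qquad x''(z)=x'(\sigma_2z),\qquad x'''(z)=x''(\sigma_3z).$$
Then (1) can be written using only entries at the cell $z$.

We now have ten arrays and eleven families of equations. Each family has an *axis*, in the following sense. Write a cell as $(i,u)$, where $i$ is its coordinate on that axis and $u\in H^2$. The family's equation at this cell has the form
$$E_{i,u}(x[i])=0.$$
Here $E_{i,u}$ is a polynomial of degree at most 3, and $x[i]$ lists the entries of all ten arrays on $\{i\}\times H^2$.

*Codes.* We need linear codes $C\subseteq D\subseteq\mathbb F^L$, with $\ell\le L=O(\ell)$, such that:

- $C$ has dimension $\ell$;
- $D$ contains all coordinatewise products of one to four words of $C$;
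- every nonzero word of $D$ has fewer than $L/4$ zeros.

Garcia and Stichtenoth (1996) construct, for every $e\ge1$, a function field over $\mathbb F$ with genus $g\le64^e$ and at least $63\cdot64^e$ rational places. Take the least $e\ge1$ with $64^e\ge\ell$. Choose $L=62\cdot64^e$ rational places and one more, $Q$, and put $G=(\ell+g-1)Q$. By Riemann's inequality, the space $\mathcal L(G)$ has dimension at least $\ell$. Obtain $C$ by evaluating an $\ell$-dimensional subspace of it at the $L$ places, and obtain $D$ by evaluating $\mathcal L(4G)$. A nonzero function in $\mathcal L(4G)$ has at most $4\deg G<8\cdot64^e<L/4$ zeros. So the codes exist. They can be found by exhaustive search in time $2^{O(L^2)}$.

An *information set* of a code is a set of coordinates on which every assignment extends to exactly one codeword. Number the coordinates by $[L]=\{1,\dots,L\}$ so that $H$ is an information set of $C$. Let $D_0$ consist of the words of $D$ that vanish on $H$.

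The product $C_1\otimes C_2\otimes C_3$ of three linear codes consists of the arrays on $[L]^3$ whose lines in direction $t$ belong to $C_t$, for $t=1,2,3$. A product of information sets is an information set of the product code. The same holds in two dimensions.

For each family, each $u$ and each monomial, view the coefficient of that monomial in $E_{i,u}$ as a function of $i\in H$, and extend it to a word of $C$. This defines $E_{i,u}$ for all $i\in[L]$. If $X$ is any list of ten arrays in $C\otimes C\otimes C$, then
$$\big(E_{i,u}(X[i])\big)_{i\in[L]}\in D,\tag{2}$$
because each term is a product of one to four words of $C$.

*The labelling problem.* We consider 21 arrays on $[L]^3$, each with a prescribed code. Ten arrays $X$ have the code $C\otimes C\otimes C$. For each family there is one array $Z$, whose code has $D_0$ along the family's axis and $C$ along the other two.

The sites are the $B=3L$ axis-parallel planes of $[L]^3$. A label gives the entries of all 21 arrays on the plane, which takes $O(L^2)$ bits. It is admissible if both of the following hold:

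- In each array, every axis-parallel line within the plane belongs to its prescribed code.
- If the plane is perpendicular to a family's axis and has index $i$, then that family's array satisfies $Z(i,u)=E_{i,u}(X[i])$ for all $u\in H^2$.

Two labelled planes conflict if they disagree at a common point. The size and time bounds follow.

*Proof of 1.* Extend a solution of the equations to arrays $X$ in $C\otimes C\otimes C$. The words (2) then lie in $D_0$. For each family, extend them by $C$ in the other two directions to obtain $Z$. Label every plane by restriction.

*Proof of 2.* Suppose that at least $(1-\gamma)B$ planes are labelled, with fewer than $\gamma B^2=L^2/80$ conflicts. We show that the formula is satisfiable.

At most $L/10$ planes are unlabelled. Call a labelled plane *heavy* if it has at least $L/4$ conflicts, and *good* otherwise. At most $L/10$ planes are heavy. So each direction has at least $4L/5$ good planes.

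No two good planes conflict. Indeed, two conflicting planes give different codewords on their common line, so they disagree at more than $3L/4$ of its points. More than $L/2$ of the planes in the third direction through these points are labelled. Each of them conflicts with at least one of the two planes, so one of the two is heavy.

Now fix one of the 21 arrays, with prescribed code $C_1\otimes C_2\otimes C_3$. No nonzero word of $C_t$ vanishes on all indices of good planes perpendicular to axis $t$. So these indices contain an information set $J_t$ of $C_t$. Let $W$ be the codeword that matches the good planes on $J_1\times J_2\times J_3$.

A plane indexed by an element of $J_1$ matches $W$ on $J_2\times J_3$, and hence everywhere. The same holds for the planes indexed by $J_2$ and $J_3$. Any good plane perpendicular to the first axis agrees with the planes indexed by $J_2$. It therefore matches $W$ on $J_2\times[L]$, and hence everywhere. The other two directions are symmetric.

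Thus all good labels are restrictions of global codewords $X$ and $Z$. Fix a family and $u\in H^2$. The word $Z(\cdot,u)\in D_0$ and the word (2) both lie in $D$. By admissibility, they agree in at least $4L/5$ places, so they are equal. Hence (2) vanishes on $H$. The restriction of $X$ to $H^3$ therefore solves all the equations. $\square$

We now fix parameters for the next two lemmas. Let $c_0\ge1$ be an absolute constant, chosen in the proof of Lemma 4. Let $r$ be an integer with $1\le r\le\log a$, and put
$$\nu=\left\lfloor\frac{a\log a}{c_0r}\right\rfloor .$$
Take a 3-SAT formula with at most $\nu$ clauses, pad it to exactly $\nu$ clauses, and apply Lemma 2. Then $B=a^{1/3+o(1)}$. Define
$$\delta=\frac1{22r},\qquad\Delta=\frac2{\gamma\delta},\qquad j=\lceil\sqrt B\rceil,\qquad K=\frac Bj,\qquad q=\left\lceil\frac K{2r}\right\rceil .$$
Note that $\Delta$ is an integer and $\Delta=O(r)$. All estimates below are uniform in $r$.

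**Lemma 3.** *In time $2^{o(a)}$ one can construct a labelling problem with $B$ sites and labels of $\Delta\beta$ bits such that the following hold.*

1. *If the formula is satisfiable, all sites can be labelled without conflict.*
2. *Otherwise, the sites of any labelling can be divided into $q$ classes, none of which contains $j$ pairwise nonconflicting sites.*

**Proof.** The new sites are $B$ *bundles*, each a set of at most $\Delta$ old sites. We require that any collection of at least $\delta B$ bundles covers at least $(1-\gamma)B$ old sites.

To see that such bundles exist, fill each one by $\Delta$ independent uniform draws. A fixed collection of at least $\delta B$ bundles misses a fixed set of at least $\gamma B$ old sites with probability at most $e^{-\gamma\delta B\Delta}=e^{-2B}$. There are at most $4^B$ such pairs, and $4^Be^{-2B}<1$. Exhaustive search finds suitable bundles in time $B^{O(B\Delta)}=2^{o(a)}$.

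A label of a bundle is a conflict-free labelling of all its old sites, padded to $\Delta\beta$ bits. Two labelled bundles conflict if an old site in one conflicts with an old site in the other. The first property is immediate.

Suppose the formula is unsatisfiable, and fix a labelling of a set $U$ of bundles. Put $\eta=\gamma/\Delta^2$. We claim:

> $(*)$ Every $Y\subseteq U$ with $|Y|\ge\delta B$ has a member that conflicts with at least $\eta B$ members of $Y$.

For each old site covered by $Y$, choose one bundle of $Y$ that contains it, and use the label given there. By Lemma 2, this produces at least $\gamma B^2$ conflicts. Each is between different bundles, and a pair of bundles accounts for at most $\Delta^2$ of them. So $Y$ contains at least $\eta B^2$ conflicting pairs. Since $|Y|\le B$, this proves $(*)$.

Next we cover all conflict-free subsets of $U$ by a few small sets, using the method of Kleitman and Winston (1982). Fix an order on $U$. Given a conflict-free $I\subseteq U$, start with $Y=U$ and $T=\emptyset$. While $|Y|\ge\delta B$, take the first member $u$ of $Y$ that has the property in $(*)$.

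- If $u\notin I$, delete $u$ from $Y$.
- If $u\in I$, move $u$ to $T$, and delete from $Y$ everything that conflicts with $u$.

At the end, $I\subseteq T\cup Y$ and $|T|\le1/\eta$. The final $T$ determines the whole run, because the test $u\in I$ can be replaced by $u\in T$. So every conflict-free set lies in one of at most $(B+1)^{1/\eta}$ *containers* $T\cup Y$. Since $1/\eta=O(\log^2a)$, each container has at most $\delta B+1/\eta\le2\delta B$ members.

Assign the members of $U$ independently and uniformly to $q$ classes. Note that $q\ge11\delta B/j$. The probability that a given class receives at least $j$ members of a given container is therefore at most
$$\left(\frac{2e\delta B}{jq}\right)^j\le2^{-j}.$$
Since $j=a^{1/6+o(1)}$, we have $q(B+1)^{1/\eta}2^{-j}<1$. So some assignment has the second property. $\square$

**Lemma 4.** *For a suitable constant $c_0$, one can construct from the formula, in time $2^{O(a)}$, an almost minimal search $N$ on $a$ agents such that the following hold.*

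1. *If the formula is satisfiable, then $k(N)\ge k(N,\mathbf 1)\ge K$.*
2. *Otherwise, $k(N,\mathbf 1)\le k(N)<K/r$.*

**Proof.** Start from the problem of Lemma 3. Let $p$ be the power of two with $2B\le p<4B$. Write each label as $d=\lceil\Delta\beta/\log p\rceil$ digits in $\mathbb Z_p$.

Use one anchor agent for each site. For each digit position, use two pools of agents, each indexed by $\mathbb Z_p$. The number of agents needed is
$$B+2pd\le9B+\frac{8B\Delta\beta}{\log B}=o(a)+O\!\left(\frac{r\nu}{\log a}\right).$$
The constant in the last term is absolute, since $B\beta\le c_1^2\nu$ and $\log B\ge\frac14\log a$ for large $a$. Choose $c_0$ so that the total is at most $a$. Then add agents until there are exactly $a$.

A *coding coalition* consists of one anchor and one agent from each of the $2d$ pools, subject to one condition. The $d$ differences, second index minus first, must spell an admissible label of the anchor's site. A coding coalition has $1+2d\le a/B\le w$ agents. The coding coalitions in a packing have different anchors, so they describe a labelling.

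Let $\mathcal F$ consist of the small packings that do not contain $j$ pairwise nonconflicting coding coalitions. It can be listed in time $2^{o(a)}$. Let $N$ be the search from Lemma 1.

*Suppose the formula is satisfiable.* Take a conflict-free labelling of all sites. We realize it by disjoint coding coalitions, one site at a time. For a digit $\sigma$, we need an index $x$ such that $x$ is unused in the first pool and $x+\sigma$ is unused in the second. At most $2(B-1)<p$ indices are excluded, so one exists. The resulting packing $P$ has $B$ coalitions, and shares fewer than $j$ with each member of $\mathcal F$. Lemma 1 gives $k(N,\mathbf 1)\ge B/j=K$.

*Suppose the formula is unsatisfiable.* Take any $CS$. It has at most $a/w$ coalitions with more than $w$ agents. Make each of these a group by itself. Divide the coding coalitions of $CS$ into $q$ classes by Lemma 3, and put all remaining coalitions into the first class. Cut each class into small packings. This yields at most $q+2a/w$ packings, all in $\mathcal F$. By grouping,
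$$k(N)\le q+\frac{3a}w\le\frac K{2r}+1+\frac{3a}w<\frac Kr .$$
The last step holds because $K/r=a^{1/6+o(1)}$, whereas $a/w=O(a^{0.1})$. $\square$

**Theorem 3.** *Assume ETH. There is a constant $c>0$ such that the following hold, both for $k(N)$ and for $k(N,\mathbf 1)$, even on almost minimal searches.*

1. *Let $r(a)=o(\log a)$ be a nondecreasing positive integer function, computable in time polynomial in $a$. The bound cannot be approximated within $r(a)$ in time $m^{c/r(a)}\,\mathrm{poly}(n)$.*
2. *The bound cannot be approximated within $o(\log\log n)$ in polynomial time.*

**Proof.** An approximation within $r$ decides the formula of Lemma 4, since the returned value is at least $K/r$ exactly when the formula is satisfiable. Let $s$ be the constant in ETH. Consider a formula with $\nu_0$ clauses, where $\nu_0$ is large.

*Part 1.* Put $c=s/(4c_0)$. Take the least $a$ with $(a\log a)/r(a)\ge c_0\nu_0$, so that Lemma 4 applies. Since $a$ is least and $r$ is nondecreasing, $(a\log a)/r(a)\le2c_0\nu_0$. Since $r(a)=o(\log a)$, it follows that $a=o(\nu_0)$. The reduction and the supposed algorithm together take time
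$$2^{O(a)}m^{c/r(a)}\le2^{(s/2+o(1))\nu_0},$$
contrary to ETH.

*Part 2.* The reduction and the supposed algorithm together take time at most $2^{ta}$, for a constant $t$ that does not depend on $r$. Choose a rational $0<\theta<1$ with $tc_0\theta<s$. Put $a=\lceil c_0\theta\nu_0\rceil$ and $r=\lfloor\theta\log a\rfloor$. Then $(a\log a)/(c_0r)\ge\nu_0$, so Lemma 4 applies. Because $2^{a-1}\le n\le2^a$, the algorithm's factor is at most $r$ for large $a$. So we decide the formula in time $O(2^{s\nu_0})$, contrary to ETH. $\square$

### Interpretation as an impossibility result

Under ETH, Theorems 1 and 3 show that computing $k(N)$ exactly takes time $n^{\Theta(\log\log n)}$, and that the threshold for polynomial time approximation is $\Theta(\log\log n)$.

By contrast, an agent who knows every coalition value can find an optimal structure by dynamic programming in $O(3^a)=O(n^{1.59})$ arithmetic operations (Yeh 1986). So, under ETH, working out what a partial search guarantees is harder than solving a fully specified game. This remains true if any constant factor of error is tolerated.

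### Variants of the problem

If $N$ is invariant under permutations of the agents and no record is given, then $f(CS)$ depends only on the coalition sizes in $CS$. There are at most $2^{a-1}\le n$ size patterns, so $k(N)$ can be computed exactly in polynomial time. This covers every search made of complete levels. Our hard searches show that adding $2^{o(a)}$ nodes to such a search can remove this advantage.

A protocol designer who wants an auditable search thus has at least two options. One is to keep the search symmetric. The other is to have the values of individual coalitions reported, in addition to the totals.

## Related research on search guarantees and lower bounds

Sandholm et al. (1998; 1999) introduced the bound $k$ and analyzed it for searches by levels. Dang and Jennings (2004) and Rahwan, Michalak and Jennings (2011) studied how to reach a given bound with less search. Rahwan et al. (2009) compute bounds during a search from the individual coalition values, which our auditor does not have. Service and Adams (2011) approximate an optimal structure by optimizing over subsets with a limited number of agents. Algorithm 1 applies that idea to the worst case of a search.

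Lokshtanov, Marx and Saurabh (2018) developed ETH lower bounds of the form $2^{\Omega(a\log a)}$. Abboud et al. (2023) showed under the Strong ETH that finding a string far from all given strings essentially requires exhaustive search. This is the closest earlier result to Theorem 2, since a worst case is roughly a structure that shares few coalitions with every searched node. As in their reduction, our listed objects encode falsified clauses. Our problem also involves disjointness constraints and an adversary who chooses the values.

Chalermsook et al. (2017) amplify gaps with dispersers under the stronger Gap-ETH. The bundles of Lemma 3 follow that approach. Blais and Seth (2023) use containers to control independent sets in random samples, as we do in the second half of that lemma.

Guruswami et al. (2024) and Bafna, Karthik and Minzer (2025) obtain constraint problems with a constant gap from ETH alone, with a superconstant loss in size. We need a constant loss, and so have proved Lemma 2 in full. Its ingredients are known. Routing is used by Polishchuk and Spielman (1994), products of codewords by Meir (2013), and algebraic geometry codes for constant rate proofs by Ben-Sasson et al. (2016). Encoding the coefficients of the constraints, and checking that an auxiliary codeword vanishes on the message positions, appears in Guruswami et al. (2024). The argument with heavy planes follows Raz and Safra (1997), Ben-Sasson and Sudan (2006) and Viderman (2015).

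## Conclusions and future research

We asked how hard it is to determine the guarantee carried by an explicitly listed search. A factor $r$ estimate can be found in time $m^{(1+o(1))/r}$ times a polynomial, which gives a factor $\varepsilon\log\log n$ in polynomial time. Under ETH, the order $\log\log n$ cannot be improved, and the exponent is optimal up to a constant in the range of Theorem 3. Under the Strong ETH, exact auditing is essentially no faster than exhaustive enumeration. These conclusions also hold when the totals observed in the search are supplied.

We have not determined the exact exponent for fixed $r>1$. Under ETH it lies between $c/r$ and $1/r$ for integer $r$. Also, our reductions test the bound against thresholds that grow as a power of $a$. It would be interesting to know how hard it is to verify that a search with $2^{O(a)}$ nodes has a bound that is polylogarithmic in $a$.

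## References

Abboud, A.; Fischer, N.; Goldenberg, E.; Karthik C. S.; and Safier, R. 2023. Can you solve closest string faster than exhaustive search? arXiv:2305.16878.

Bafna, M.; Karthik C. S.; and Minzer, D. 2025. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. In *STOC*.

Ben-Sasson, E.; Kaplan, Y.; Kopparty, S.; Meir, O.; and Stichtenoth, H. 2016. Constant rate PCPs for circuit-SAT with sublinear query complexity. *Journal of the ACM* 63.

Ben-Sasson, E., and Sudan, M. 2006. Robust locally testable codes and products of codes. *Random Structures and Algorithms* 28.

Blais, E., and Seth, C. 2023. Testing graph properties with the container method. In *FOCS*.

Chalermsook, P.; Cygan, M.; Kortsarz, G.; Laekhanukit, B.; Manurangsi, P.; Nanongkai, D.; and Trevisan, L. 2017. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS*.

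Dang, V. D., and Jennings, N. R. 2004. Generating coalition structures with finite bound from the optimal guarantees. In *AAMAS*.

Garcia, A., and Stichtenoth, H. 1996. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory* 61.

Guruswami, V.; Lin, B.; Ren, X.; Sun, Y.; and Wu, K. 2024. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870.

Impagliazzo, R., and Paturi, R. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Kleitman, D. J., and Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Mathematics* 41.

Lokshtanov, D.; Marx, D.; and Saurabh, S. 2018. Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47.

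Meir, O. 2013. IP = PSPACE using error-correcting codes. *SIAM Journal on Computing* 42.

Polishchuk, A., and Spielman, D. A. 1994. Nearly-linear size holographic proofs. In *STOC*.

Rahwan, T.; Michalak, T.; and Jennings, N. R. 2011. Minimum search to establish worst-case guarantees in coalition structure generation. In *IJCAI*.

Rahwan, T.; Ramchurn, S. D.; Jennings, N. R.; and Giovannucci, A. 2009. An anytime algorithm for optimal coalition structure generation. *Journal of Artificial Intelligence Research* 34.

Raz, R., and Safra, S. 1997. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*.

Sandholm, T.; Larson, K.; Andersson, M.; Shehory, O.; and Tohmé, F. 1998. Anytime coalition structure generation with worst case guarantees. In *AAAI*. arXiv:cs/9810005.

Sandholm, T.; Larson, K.; Andersson, M.; Shehory, O.; and Tohmé, F. 1999. Coalition structure generation with worst case guarantees. *Artificial Intelligence* 111:209–238.

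Service, T. C., and Adams, J. A. 2011. Constant factor approximation algorithms for coalition structure generation. *Autonomous Agents and Multi-Agent Systems* 23.

Viderman, M. 2015. A combination of testability and decodability by tensor products. *Random Structures and Algorithms* 46.

Yeh, D. Y. 1986. A dynamic programming approach to the complete set partitioning problem. *BIT* 26.
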